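# A Complexity Dichotomy for ReLU Network Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which architectures allow a ReLU network to be trained to optimality efficiently? We answer this for every recursively enumerable class of architectures whose neurons have at least two incoming edges. If the in-degrees and the lengths of undirected paths through neurons are bounded, then training is fixed-parameter tractable in the size of the architecture. In every other case it is W[1]-hard. In particular, unless FPT = W[1], a class with boundedly many outputs can be trained in polynomial time if and only if its members have bounded size. For a single output, linear or ReLU, we also obtain a lower bound for each individual architecture: if $k$ edges enter ReLU neurons, then $k$-SUM reduces to training that architecture on linearly many samples.

## 1 Introduction

A neural network is trained only after its architecture has been chosen, so one would like to know which choices make training tractable. Brand, Ganian and Rocton [BGR23] studied this question for least-squares training with ReLU activations (ReLU-NNT). They gave a polynomial-time algorithm for constant-size architectures whose hidden neurons have out-degree one. As a long-term goal, they proposed locating the exact boundary between the tractable and the intractable cases.

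Existing lower bounds do not locate this boundary, since each concerns a family of architectures chosen to suit its reduction. Hardness does not automatically pass from an architecture to a larger one, because additional neurons can fit the data in unintended ways. A classification therefore needs a reduction that works on whatever architecture it is given.

**Contributions.** We provide such a reduction and a matching algorithm. Call an architecture *proper* if every neuron has at least two incoming edges. This allows arbitrary depth, sparsity, skip connections and numbers of outputs. It includes all fully connected networks whose input and hidden layers have width at least two.

Our main result is a dichotomy for classes of proper architectures (Theorem 9). Training is fixed-parameter tractable if the class has bounded in-degree and the undirected graph on its neurons has no long paths, that is, has bounded *treedepth*. Otherwise training is W[1]-hard.

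The tractable side includes multi-task networks in which a small shared trunk splits, in boundedly many rounds, into arbitrarily many small branches. The hard side includes:

- every class of unbounded size with boundedly many outputs (Corollary 10), such as fully connected networks of width two and growing depth;
- networks with two inputs, one hidden layer $u_1,\dots,u_q$, and one output for each pair $u_i,u_{i+1}$. Here the neurons form a path, and each output depends on only nine parameters.

Our second result concerns individual architectures (Theorem 11). Take any proper architecture with one output, and let $k$ be the number of edges entering ReLU neurons. Training it is at least as hard as $k$-SUM, and it can be done with exponent $O(k)$. If $k$-SUM needs exponent $\Omega(k)$, then the optimal exponent is $\Theta(k)$ however the edges are arranged.

The reduction starts from weights under which all nodes compute shifted copies of one ramp function along a curve in input space. After biases are added, the breakpoints of the network use up its degrees of freedom and satisfy a long linear relation to first order. A dimension argument then shows that finitely many samples exclude all unintended solutions.

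**Paper Organization.** Sections 2 and 3 give definitions and earlier results. Section 4 contains the algorithms. Section 5 constructs the relation between breakpoints, and Section 6 turns it into lower bounds.

## 2 Preliminaries

**Neural Networks.** An *architecture* is a directed acyclic graph $G=(V,E)$ without parallel edges or isolated vertices. Its $n$ sources are the *input nodes*, and all other nodes are *neurons*. Sinks are *outputs*, and the remaining neurons are *hidden*. A parameter vector $\theta$ consists of a real weight $a_{uv}$ for each edge and a real bias $b_v$ for each neuron. On input $x\in\mathbb R^n$, input node $i$ has value $h_i=x_i$, and neuron $v$ computes
$$z_v=b_v+\sum_{uv\in E}a_{uv}h_u,\qquad h_v=z_v^+=\max\{0,z_v\}.$$
The vector of output values is $f_\theta(x)$. As in [BGR23], outputs are ReLU neurons. For architectures with one output $o$ we also treat a *linear output*, where $h_o=z_o$.

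**Graphs.** Let $G^\circ$ be the undirected graph obtained by deleting the input nodes and forgetting directions. We write $\Delta(G)$ for the largest in-degree in $G$, and $\ell(G)$ for the largest number of vertices on a path in $G^\circ$. A neuron *feeds* itself and every neuron reachable from it in $G$.

**Training Neural Networks.** An instance $I=(G,D,T)$ of ReLU-NNT consists of an architecture, a list of rational samples and a rational threshold. It asks whether some $\theta$ satisfies
$$L(\theta):=\sum_{(x,y)\in D}\|f_\theta(x)-y\|^2\le T.$$
Repeated samples can be avoided by adding offsets of sum zero to their labels, which changes $L$ by a known constant.

**Parameterized Complexity.** The parameter is the size of $G$. Thus *fixed-parameter tractable* means solvable in time $g(G)|I|^{O(1)}$, where $g$ always denotes some computable function. In $k$-SUM we are given nonempty sets $A_1,\dots,A_k\subseteq\mathbb Z$ and ask whether one element can be chosen from each so that the sum is zero. This problem is W[1]-hard in $k$ [DF95, ALW14].

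**Real Algebraic Geometry.** We use the following standard facts [BPR06, vdD98]. Here $\Lambda$ bounds the bit length of the coefficients.

- **(R1)** A first-order formula over the reals whose number of variables, number of atoms and degrees are at most $s$ can be made quantifier-free in time $g(s)\Lambda^{O(1)}$. In the result, these quantities are at most $g(s)$ and the coefficients have length at most $g(s)\Lambda$.
- **(R2)** The sign vectors realized by $s$ polynomials of degree at most $e$ in $p$ variables can be listed in time $(2se)^{O(p)}\Lambda^{O(1)}$. For constant $p$ and $e$, one can partition $\mathbb R^p$ in polynomial time into sign-invariant cells, each described by constantly many polynomials of constant degree.
- **(R3)** Semialgebraic maps do not increase dimension. A nonempty semialgebraic set $A$ satisfies $\dim(\overline A\setminus A)<\dim A$. A semialgebraic equivalence relation has a semialgebraic set of representatives.
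- **(R4)** (Hardt triviality.) For a continuous semialgebraic map $e:\Sigma\to Y$, there is a finite semialgebraic partition of $Y$ such that each part $Y_i$ has preimage semialgebraically homeomorphic to a product $Y_i\times F_i$, with $e$ corresponding to the projection.

## 3 Synopsis of Known Results

**Algorithms.** Polynomial-time training of constant-size networks was established for one hidden layer [ABMM18, BDL22] and for hidden out-degree one [BGR23]. Myrisiotis [Myr27] handles every fixed architecture with one ReLU output, with sample exponent at most $|E|$. In all these results the exponent grows with the architecture.

**Lower Bounds.** Training a single ReLU is NP-hard [DWX20, GKMR21] and W[1]-hard in the dimension [FHN22]. Networks with one hidden layer are NP-hard to train in dimension two [FH23], and $\exists\mathbb R$-complete with two outputs [BHJ+23]. The closest precursor of Theorem 11 is [Myr27], which reduces $k$-SUM to training a single ReLU, a chain of ReLUs, and a two-neuron network. There, $k$ grows with the input dimension.

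**Relation to Our Results.** The form of Theorem 9 follows Grohe's dichotomy for homomorphism problems [Gro07]. Judd [Jud90] used dynamic programming over the interactions between outputs to train Boolean networks. A contrast between treedepth and treewidth also occurs in integer programming [GO18].

Parameters that are determined by their function up to symmetries have been constructed for various fully connected networks [PL20, RK20, GLR23]. The upper bound on dimension by rescaling, used in Lemma 7, is standard in that literature. We need a stable form of this rigidity, on a finite sample and for arbitrary proper architectures, and prove it directly.

## 4 Training Networks Without Long Paths

This section does not require $G$ to be proper. Fix bounds $\Delta$ and $\ell$ on $\Delta(G)$ and $\ell(G)$. Each neuron is then fed by at most $\ell\Delta^\ell$ neurons. For a set $U$ of neurons, $\theta_U$ denotes their biases and incoming weights. We split the loss by outputs as $L=\sum_o L_o$.

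A *piece* is a set of pairs $(\theta_U,y)$ that is upward closed in $y\in\mathbb R$ and is given by a formula with at most $g(G)$ atoms, each of degree at most $g(G)$.

**Lemma 1.** *Let $U$ be a constant-size set containing all neurons that feed the output $o$. Then $\{(\theta_U,y):L_o(\theta_U)\le y\}$ can be written as a union of pieces in polynomial time.*

*Proof.* Consider a sample, a neuron feeding $o$, and a choice of which neurons feeding $o$ are active. The resulting pre-activation is a polynomial in $\theta_U$ of degree at most $\ell$. Apply (R2) to these $O(|D|)$ polynomials. On each cell all activation patterns are fixed, so $L_o$ is a polynomial of degree at most $2\ell$. The cell together with the inequality $L_o\le y$ defines a piece. ∎

The difficulty is to add up the losses of many branches without letting the exponent grow with their number.

**Theorem 2.** *ReLU-NNT can be solved in time $g(G)|I|^{c}$, where $c$ depends only on $\Delta(G)$ and $\ell(G)$.*

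*Proof.* Take a depth-first search forest of $G^\circ$. Its height is at most $\ell$, and every connected set of neurons has a unique topmost vertex in it. We recurse on pairs $(K,U)$ of disjoint sets of neurons such that

1. $K$ is connected in $G^\circ$ and closed under taking out-neighbors, and
2. every neuron feeding a neuron of $K$ lies in $K\cup U$.

We start with the components of $G^\circ$ and $U=\emptyset$. Given $(K,U)$, let $r$ be the topmost vertex of $K$, and let $A$ be the set of neurons in $K$ that feed $r$. The children are the pairs $(K_j,U\cup A)$, where $K_j$ ranges over the components of $K\setminus A$.

A neuron of $K$ with an out-neighbor in $A$ lies in $A$, so the children satisfy (1). In particular no $K_j$ feeds another, so they satisfy (2). The recursion has depth at most $\ell$. Hence $\theta_{U\cup A}$ always has at most $p=\ell^2\Delta^\ell(\Delta+1)$ coordinates.

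For each pair we compute a list of pieces whose union is
$$S_K=\Big\{(\theta_U,y):\ \exists\theta_K\ \sum_{\text{outputs }o\in K}L_o\le y\Big\}.$$
Take the lists of the children and, if $r$ is an output, the list for $L_r$ from Lemma 1. Suppose there are $q$ lists, each with at most $N$ pieces. A tuple $(P_1,\dots,P_q)$ with one piece from each list defines
$$\Big\{(\theta_U,y):\ \exists\theta_A,y_1,\dots,y_q\ \ \sum_j y_j\le y\ \text{ and }\ (\theta_{U\cup A},y_j)\in P_j\text{ for all }j\Big\}.$$
By (R1) this is a piece, for a larger function $g$. The union over all tuples is $S_K$.

Only few tuples are needed. For fixed $\theta_{U\cup A}$, the fibers of the pieces are upward closed subsets of $\mathbb R$, so they are totally ordered by inclusion. At this point it suffices to take from each list the first piece with the largest fiber.

By (R1), inclusion between the fibers of two pieces is decided by the signs of at most $g(G)$ polynomials in $\theta_{U\cup A}$. The selected tuple is therefore determined by the signs of $g(G)N^2$ polynomials in at most $p$ variables. By (R2), we can list all tuples that are ever selected, and there are at most $g(G)N^{O(p)}$ of them. We keep only their pieces.

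A last step of the same kind, with $U=A=\emptyset$, combines the components of $G^\circ$. We accept if $T$ lies in one of the resulting pieces. There are at most $\ell+1$ levels. Each raises the list length to a power $O(p)$ and multiplies list lengths and coefficient lengths by at most $g(G)$. ∎

For one output we record the following bound; see [Myr27] for a sharper one with a ReLU output.

**Observation 3.** *Suppose $G$ has one output, linear or ReLU, and $k\ge1$ edges enter ReLU neurons. Then training takes time $g(G)|I|^{O(k)}$.*

*Proof.* The ReLU neurons have at most $2k$ parameters. List the realizable sign vectors of their pre-activation polynomials from Lemma 1. For each, $L\le T$ is one polynomial inequality. Eliminate the parameters of a linear output from it by (R1), and test the result together with the sign vector by (R2). ∎

## 5 Probing a Neural Network

From now on $G$ is proper. Number its nodes $1,\dots,N$ in topological order, with the input nodes first. When a neuron $v$ is under discussion, $u_1<\dots<u_d$ are its in-neighbors and $u_{d+1}:=v$. Define the curve
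$$\gamma(t)=\big((t-1)^+,\dots,(t-n)^+\big)$$
and the reference weights
$$a^\circ_{u_2v}=\dots=a^\circ_{u_dv}=\alpha_v:=\frac{v-u_1}{\sum_{j\ge2}(u_j-u_1)},\qquad a^\circ_{u_1v}=1-(d-1)\alpha_v.$$
Since $u_j<v$ for $j\le d$, we have $a^\circ_{u_1v}<0$. Thus all reference weights are nonzero. They satisfy $\sum_j a^\circ_{u_jv}=1$ and $\sum_j a^\circ_{u_jv}u_j=v$.

**Lemma 4.** *Let all biases be zero and let the weights $a$ be close to $a^\circ$. On input $\gamma(t)$, each node $v$ has value $c_v(t-\tau_v)^+$, where $c_v$ and $\tau_v$ are smooth functions of $a$ with $c_v(a^\circ)=1$ and $\tau_v(a^\circ)=v$. For a neuron $v$, the pre-activation*
$$Z_v(t;a)=\sum_{j=1}^d a_{u_jv}\,c_{u_j}\,(t-\tau_{u_j})^+ \tag{1}$$
*is zero for $t\le\tau_{u_1}$, negative on $(\tau_{u_1},\tau_v)$, and equal to $c_v(t-\tau_v)$ for $t\ge\tau_{u_d}$.*

*Proof.* For input nodes take $c_v=1$ and $\tau_v=v$. For a neuron, (1) holds by induction. Put $c_v=\sum_j a_{u_jv}c_{u_j}$ and $\tau_v=c_v^{-1}\sum_j a_{u_jv}c_{u_j}\tau_{u_j}$. These have the stated values at $a^\circ$, so nearby we have $c_v>0$ and $\tau_{u_1}<\dots<\tau_{u_d}<\tau_v$.

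On $[\tau_{u_1},\infty)$ the function $Z_v$ is convex, since the terms with $j\ge2$ have positive coefficients. It vanishes at $\tau_{u_1}$ and $\tau_v$ and is negative at $\tau_{u_d}$. Hence it is negative on all of $(\tau_{u_1},\tau_v)$, and $Z_v^+=c_v(t-\tau_v)^+$. ∎

A *probe* is a pair $P=(v,t)$, where $v$ is a neuron and $t\in(u_1,v)$ is rational but not an integer. It will measure where $v$ switches off along the ray through $\gamma(t)$. For each neuron $v$ we use

- $d$ *basic* probes, at points $t_j\in(u_j,u_{j+1})$ for $j=1,\dots,d$, and
- one *extra* probe, at a point $t_*\in(u_d,v)$ different from $t_d$.

There are $|E|$ basic probes in total. Introduce a variable $\beta_v$ for each neuron, which will be its rescaled bias, and set
$$\varphi_P(a,\beta)=Z_v(t;a)/\beta_v.$$
If $v$ is a linear output, set $\varphi_P=Z_v(t;a)$ instead. Let $\omega_P$ be the differential of $\varphi_P$ at $(a^\circ,\mathbf 1)$. We write $\omega_{v,j}$ and $\omega_{v,*}$ for the differentials of the probes of $v$. A *circuit* is a minimal linearly dependent family.

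**Lemma 5.** *The probes can be chosen so that the following hold.*

1. *The differentials of the basic probes form a basis of the span of all $\omega_P$.*
2. *The family $(\omega_P)$ has a circuit with at least $\max\{\Delta(G)-1,(\ell(G)-1)/2\}$ members.*
3. *If $G$ has one output and $k$ edges enter ReLU neurons, then some circuit contains at least $k$ probes of ReLU neurons.*

*Proof.* **Independence.** The function $\varphi_{(v,t_j)}$ does not depend on weights entering neurons after $v$. Its derivative with respect to $a_{u_iv}$ is $(t_j-u_i)^+$, which is zero for $i>j$ and positive for $i=j$. So the Jacobian of the basic probes with respect to the weights is triangular and invertible.

**One relation per neuron.** Fix $v$, and let $\omega(t)$ be the differential of $\varphi_{(v,t)}$. By (1), $\omega(t)$ vanishes for $t<u_1$, is affine in $t$ on each interval $(u_j,u_{j+1})$, and jumps by $-a^\circ_{u_jv}\,d\tau_{u_j}$ at $u_j$. Since $Z_v=c_v(t-\tau_v)$ on the last interval, the left limit of $\omega$ at $v$ is $-d\tau_v$. Extrapolating on that interval gives
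$$d\tau_v=p_v\,\omega_{v,d}+p'_v\,\omega_{v,*}\qquad\text{with }p'_v\ne0. \tag{2}$$

Let $\rho_j=(u_{j+1}-t_j)/(t_j-u_j)$. Let $q_j$ be the left limit of $\omega$ at $u_{j+1}$, so that $q_0=0$ and $q_d=-d\tau_v$. Extrapolating on the $j$-th interval gives
$$q_j=(1+\rho_j)\,\omega_{v,j}-\rho_j\big(q_{j-1}-a^\circ_{u_jv}\,d\tau_{u_j}\big).$$
Unrolling this recurrence, we obtain
$$\sum_{j=1}^d\mu_{v,j}\,\omega_{v,j}+d\tau_v+\sum_{j=1}^d\lambda_{u_jv}\,d\tau_{u_j}=0, \tag{3}$$
where
$$\mu_{v,j}=(1+\rho_j)\prod_{i>j}(-\rho_i)\ne0,\qquad \lambda_{u_jv}=a^\circ_{u_jv}\,\rho_j\prod_{i>j}(-\rho_i).$$
Note that $d\tau_u=0$ for input nodes $u$.

**All dependencies.** Let $H$ be the square matrix indexed by neurons with $H_{vv}=1$, with $H_{vu}=\lambda_{uv}$ for $uv\in E$, and with zeros elsewhere. Multiply (3) by a scalar $y_v$, sum over $v$, and substitute (2). This gives the dependency
$$\sum_{v,j}y_v\mu_{v,j}\,\omega_{v,j}+\sum_v(yH)_v\big(p_v\,\omega_{v,d}+p'_v\,\omega_{v,*}\big)=0. \tag{4}$$
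Because $d\ge2$, the coefficient of $\omega_{v,1}$ in (4) is $y_v\mu_{v,1}$. So different vectors $y$ give different dependencies. Since the basic differentials are independent, the space of dependencies has dimension at most the number of neurons. Hence (4) describes all dependencies, and statement 1 follows.

**Generic probes.** As the $t_j$ vary, $(\rho_1,\dots,\rho_d)$ ranges over $(0,\infty)^d$, and $(\lambda_{u_1v},\dots,\lambda_{u_dv})$ ranges over an open orthant. We can therefore choose the probes so that every minor of $H$ that is nonzero as a polynomial in the $\lambda_{uv}$ has a nonzero value.

Let $\Gamma$ be the bipartite graph joining row $v$ to column $u$ whenever $u=v$ or $uv\in E$. A perfect matching between given rows and columns is determined by its off-diagonal entries, so different matchings contribute different monomials. Thus a minor is nonzero whenever its rows and columns can be matched in $\Gamma$.

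**Large circuits.** Suppose $S$ is a set of rows and $W$ a set of $|S|-1$ columns such that $S\setminus\{v\}$ can be matched to $W$ for every $v\in S$. Up to scaling, there is then exactly one nonzero $y$ supported in $S$ with $(yH)_w=0$ for all $w\in W$. Moreover, $y_v\ne0$ for all $v\in S$.

The support of the corresponding dependency (4) is a circuit. Indeed, any dependency supported inside it omits $\omega_{v,1}$ for $v\notin S$ and $\omega_{w,*}$ for $w\in W$, so it comes from a multiple of $y$. The circuit contains $\omega_{v,j}$ for all $v\in S$ and $j<d$. We apply this to three choices of $S$ and $W$.

First, let $S$ consist of a neuron of largest in-degree and let $W=\emptyset$. The circuit has at least $\Delta(G)-1$ members.

Second, contracting the diagonal edges of $\Gamma$ yields $G^\circ$, so $\Gamma$ contains a path with at least $\ell(G)$ vertices. Trim it so that both ends are rows, and let $S$ and $W$ be its rows and columns. The path supplies the required matchings, and $|S|\ge(\ell(G)-1)/2$. This proves statement 2.

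Third, if there is one output $o$, let $S$ consist of all neurons and $W$ of all hidden neurons. Given $v$, take a directed path from $v$ to $o$. Match each hidden column on the path to the row of its successor, and every other column to its own row. As $(yH)_w=0$ for hidden $w$, the circuit contains all basic probes of hidden neurons. It also contains $\omega_{o,j}$ for $j<d$, and it contains $\omega_{o,*}$ because $(yH)_o=y_o\ne0$. This proves statement 3. ∎

We now add rapidly increasing biases. Each neuron then switches off at its own distance from the origin, where all later neurons are still active, so the switch is visible at an output. Let $R$ be $|E|$ plus the number of outputs.

**Lemma 6.** *Let $C$ be a circuit of the family in Lemma 5. There are a nonempty open set $\Theta$ of parameter vectors and, for each probe $P=(v,t)$, functions $s_P,J_P\in\mathbb Q(\theta)$ defined on $\Theta$, with the following properties.*

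1. *If $v$ is a ReLU neuron, there are an output $o_P$ and a compact interval $I_P$ such that, for $\theta\in\Theta$ and $r\in I_P$, the value of $o_P$ at $r\gamma(t)$ is*
$$(\text{an affine function of }r)+J_P(\theta)\,(r-s_P(\theta))^+.$$
*Here $J_P(\theta)\neq0$, and $s_P(\theta)$ is interior to $I_P$. If $v$ is a linear output, then $f_\theta(r\gamma(t))=r\,s_P(\theta)+J_P(\theta)$ for all $\theta\in\Theta$ and all $r$ above a fixed bound.*
2. *At each $\theta\in\Theta$, the differentials $ds_P$ have a circuit whose probes include those of $C$.*
3. *For some finite $X_0\subseteq\mathbb Q^n$, the map $\theta\mapsto f_\theta|_{X_0}$ is smooth on $\Theta$ with Jacobian of rank $R$.*

*Proof.* Write $b_u=B^u\beta_u$, where $B$ is a large integer and $(a,\beta)$ lies in a small fixed neighborhood of $(a^\circ,\mathbf 1)$.

**Statement 1.** Fix $P=(v,t)$ with $v$ a ReLU neuron. Choose a compact interval in $(0,\infty)$ with $-1/Z_v(t;a^\circ)$ in its interior, and let $I_P$ be its dilation by $B^v$. We claim that for $r\in I_P$ and each neuron $u\le v$,
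$$z_u(r\gamma(t))=rZ_u(t;a)+B^u\beta_u+e_u, \tag{5}$$
where $e_u$ is a polynomial in $(a,\beta)$ that is independent of $r$ and has coefficients of size $O(B^{u-1})$.

We use induction on $u$. For a neuron $u<v$ with first in-neighbor $u'$, Lemma 4 and (5) leave three cases.

- If $t>u$, then $Z_u>0$ and $u$ is active.
- If $u'<t<u$, then $Z_u<0$ and $u$ is inactive.
- If $t<u'$, then $Z_u=0$ throughout the neighborhood, and $u$ is active because of its bias.

In each case $z_u\ne0$, the state of $u$ is fixed, and $h_u=rZ_u^++O(B^u)$ with a polynomial remainder independent of $r$. This proves (5) for the next neuron.

Every neuron $w>v$ has $z_w=B^w\beta_w+O(B^{w-1})>0$. So only $v$ changes state on $I_P$, and it does so at
$$s_P=-\frac{B^v\beta_v+e_v}{Z_v(t;a)}.$$
Let $o_P$ be an output fed by $v$. Its slope changes by $|Z_v(t;a)|$ times the sum, over all paths from $v$ to $o_P$, of the products of weights. This sum is a nonzero polynomial, and we exclude its zeros from $\Theta$.

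If $v$ is a linear output, the same induction proves (5) for all $r\ge B^v$, and we take $s_P=Z_v(t;a)$.

**Statement 2.** Consider multiplying the bias and incoming weights of a ReLU neuron by a positive number and dividing its outgoing weights by that number. This changes no $s_P$. Neither does changing the bias of a linear output. These operations give one tangent direction per neuron, and the directions are independent because each moves a different bias. So at every $\theta$, all $ds_P$ lie in their annihilator, which has dimension $|E|$.

As $B\to\infty$, the functions $B^{-v}s_P$ converge to $-1/\varphi_P$ together with their derivatives in $(a,\beta)$. For a linear output, $s_P=\varphi_P$. Hence, for large $B$ and $(a,\beta)$ close to $(a^\circ,\mathbf 1)$, a nonzero multiple of each $ds_P$ is as close to $\omega_P$ as we wish.

Pick $P_0\in C$ and extend $C\setminus\{P_0\}$ to a basis of the family $(\omega_P)$. This basis has $|E|$ members. The corresponding $ds_P$ remain independent, so they form a basis of the annihilator. When $ds_{P_0}$ is expanded in this basis, the coefficients on $C\setminus\{P_0\}$ remain nonzero by continuity. The support of this expansion, together with $P_0$, is the required circuit.

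**Statement 3.** Shrink $\Theta$ to a small ball. Let $X_0$ contain the origin and, for each basic probe, two rational points on either side of its breakpoint. For a probe of a linear output, take two distant points on its ray instead. No ReLU pre-activation vanishes at these points, so the map is smooth.

Each basic $s_P$ is a smooth function of the values on $X_0$. The kernel of the Jacobian therefore lies in the span of the directions from statement 2. The directions of hidden neurons leave $f_\theta$ unchanged. At the origin all neurons are active, so the direction of an output changes the value of that output and of no other. The kernel thus has one dimension per hidden neuron, and the rank is $R$. ∎

## 6 Hardness on Every Architecture

The rank $R$ is the largest possible. We now deduce that finitely many samples control all competing parameter vectors, including those far from $\Theta$. Write $\|f\|_X^2=\sum_{x\in X}\|f(x)\|^2$.

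**Lemma 7.** *There are a rational $\theta^*\in\Theta$, a finite $X\subseteq\mathbb Q^n$ and rationals $\delta,\kappa>0$ with the following property. Whenever $\|f_{\theta'}-f_{\theta^*}\|_X\le\delta$, some $\theta$ satisfies $f_\theta=f_{\theta'}$ on all of $\mathbb R^n$ and*
$$\|\theta-\theta^*\|\le \kappa\,\|f_{\theta'}-f_{\theta^*}\|_X.$$

*Proof.* By rescaling the hidden neurons in topological order, we can give each of them a parameter vector of norm $0$ or $1$ without changing the function. Such normalized parameters form a semialgebraic set of dimension $R$. Computing the same function is a semialgebraic equivalence relation. By (R3), there is a semialgebraic set $\Sigma$ of dimension at most $R$ containing exactly one parameter vector for each function.

Let $e(\theta)=f_\theta|_{X_0}$ and $Y=e(\Sigma)$, so that $\dim Y\le R$. By Lemma 6(3), there is a small $R$-dimensional ball $O\subseteq\Theta$, open in a rational affine subspace, on which $e$ is bi-Lipschitz. Let $\sigma_0:e(O)\to O$ be its inverse.

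Apply (R4) to $e:\Sigma\to Y$, and take a part $Y_0$ that meets $e(O)$ in dimension $R$. Since $\dim\Sigma\le R$, the fibers over $Y_0$ are finite. They are therefore given by continuous semialgebraic sections $\sigma_1,\dots,\sigma_q:Y_0\to\Sigma$. For each $y\in Y_0\cap e(O)$, exactly one of the vectors $\sigma_1(y),\dots,\sigma_q(y)$ computes the same function as $\sigma_0(y)$. After renumbering, it is $\sigma_1(y)$ for all $y$ in a semialgebraic set $Y_1$ of dimension $R$.

By (R3), the points of $Y_1$ in the closure of $Y\setminus Y_1$ form a set of dimension less than $R$. Removing them leaves a nonempty set $Y_2\subseteq e(O)$ that is open in $Y$. Choose a rational $\theta^*\in O$ with $y^*=e(\theta^*)\in Y_2$. For each $i\ge2$, the function of $\sigma_i(y^*)$ differs from $f_{\theta^*}$ at some rational point. Add these points to $X_0$ to obtain $X$.

Let $\delta$ be small and suppose $\|f_{\theta'}-f_{\theta^*}\|_X\le\delta$. Then $y=e(\theta')$ lies in $Y_2$, so $f_{\theta'}$ is the function of some $\sigma_i(y)$ with $i\ge1$. By continuity, the added points rule out $i\ge2$. Hence $\theta=\sigma_0(y)$ computes $f_{\theta'}$. The bound follows because $\sigma_0$ is Lipschitz. ∎

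It remains to let the breakpoints choose numbers. We do so with triples of samples that reward a breakpoint for lying at a prescribed position.

**Proposition 8.** *Suppose a circuit from Lemma 5 contains at least $k$ probes of ReLU neurons. Consider a $k$-SUM instance with $m$ entries of absolute value at most $M\ge1$. In time $g(G)\,\mathrm{poly}(m,\log M)$ it can be transformed into an equivalent training instance on $G$, with at most $3m+g(G)$ samples of bit length at most $g(G)\log(2mM)$.*

*Proof.* Apply Lemmas 6 and 7 and write $f^*=f_{\theta^*}$. Decrease $\delta\le1$ until the closed ball of radius $\kappa\delta$ around $\theta^*$ lies in $\Theta$. All implied constants below depend only on $G$.

The objects and constants used below have finite rational descriptions, and their required properties are first-order statements over the reals. By enumeration and (R1), they can be found in time $g(G)$.

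Let $P_i=(v_i,t_i)$ be the probes of the circuit at $\theta^*$ given by Lemma 6(2), and abbreviate $s_{P_i},J_{P_i},o_{P_i}$ by $s_i,J_i,o_i$. Up to scaling, their differentials at $\theta^*$ satisfy exactly one relation,
$$\sum_i\nu_i\,ds_i=0. \tag{6}$$
We may take the $\nu_i$ rational with $0<|\nu_i|\le1/3$. After padding the $k$-SUM instance with copies of $\{0\}$, we may assume that $P_1,\dots,P_k$ are exactly the probes of ReLU neurons in this circuit. Put
$$\eta=\frac{\delta}{3m},\qquad \varepsilon=\Big(\frac{c}{mM^4}\Big)^2,$$
where $c>0$ is a sufficiently small rational depending on $G$.

**The samples.** There are three kinds.

1. For each $x\in X$, take $(x,f^*(x))$.
2. For each $i\le k$ and $e\in A_i$, define the *site* $r_{i,e}=s_i(\theta^*)+\varepsilon e/\nu_i$. Take the three inputs $r\gamma(t_i)$ with $r=r_{i,e}-\varepsilon,\ r_{i,e},\ r_{i,e}+\varepsilon$. Label them by $f^*$. Then add $\eta,-2\eta,\eta$, respectively, each multiplied by the sign of $J_i(\theta^*)$, to coordinate $o_i$ of the labels.
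3. For each $i>k$, take the input $\varepsilon^{-1}\gamma(t_i)$, labeled by $f^*$. These samples occur only with a linear output.

For small $c$, all inputs of the last two kinds lie in the ranges covered by Lemma 6(1).

**The loss.** Let $Q(\theta)$ be the sum of $\|f_\theta(x)-f^*(x)\|^2$ over all samples. Let $W(\theta)$ be the sum, over all triples, of the second difference of output $o_i$ on the triple, multiplied by the sign of $J_i(\theta^*)$. Expanding the squares gives, for every $\theta$,
$$L(\theta)=Q(\theta)-2\eta\big(W(\theta)-W(\theta^*)\big)+6m\eta^2.$$

The second difference of $r\mapsto(r-s)^+$ at $r_0$ with step $\varepsilon$ is $(\varepsilon-|r_0-s|)^+$. Sites of the same probe are at least $3\varepsilon$ apart. So for $\|\theta-\theta^*\|\le\kappa\delta$,
$$W(\theta)=\sum_{i\le k}|J_i(\theta)|\,\big(\varepsilon-d_i(\theta)\big)^+,$$
where $d_i(\theta)$ is the distance from $s_i(\theta)$ to the nearest site of $P_i$. With $\overline W=\varepsilon\sum_{i\le k}|J_i(\theta^*)|$, this yields
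$$\overline W-W(\theta)=\sum_{i\le k}|J_i(\theta^*)|\min\{\varepsilon,d_i(\theta)\}+O(\varepsilon\|\theta-\theta^*\|). \tag{7}$$

Set $T=6m\eta^2+2\eta(W(\theta^*)-\overline W)+\varepsilon^{3/2}$, which is rational. Then $L(\theta)\le T$ is equivalent to
$$Q(\theta)+2\eta\big(\overline W-W(\theta)\big)\le\varepsilon^{3/2}. \tag{8}$$

**A zero sum gives small loss.** Suppose $\sum_i e_i=0$ with $e_i\in A_i$. Since (6) is the only relation, there is a vector $\xi$ of norm $O(\varepsilon M)$ with $ds_i(\xi)=\varepsilon e_i/\nu_i$ for $i\le k$ and $ds_i(\xi)=0$ for $i>k$. Let $\theta=\theta^*+\xi$.

By Taylor's theorem, $d_i(\theta)=O(\varepsilon^2M^2)$ for $i\le k$, and $s_i(\theta)-s_i(\theta^*)=O(\varepsilon^2M^2)$ for $i>k$. Samples of the first two kinds lie in a fixed bounded set, so $f_\theta-f^*=O(\varepsilon M)$ on them. On samples of the third kind, Lemma 6(1) gives $f_\theta-f^*=O(\varepsilon M^2)$. The left side of (8) is therefore $O(m\varepsilon^2M^4)=O(c\,\varepsilon^{3/2})$, and (8) holds for small $c$.

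**Small loss gives a zero sum.** Suppose $L(\theta)\le T$. Since $W(\theta^*)\le\overline W$, we have $T\le\frac23\delta^2+\varepsilon^{3/2}\le\delta^2$. The samples of the first kind give $\|f_\theta-f^*\|_X\le\delta$. By Lemma 7, we may replace $\theta$ by a vector that computes the same function and satisfies $\|\theta-\theta^*\|\le\kappa\min\{\delta,\sqrt{Q}\}$, where $Q=Q(\theta)$.

Now (7) and (8) give $Q\le\varepsilon^{3/2}+O(\varepsilon\sqrt Q)$. Hence $Q=O(\varepsilon^{3/2})$ and $\|\theta-\theta^*\|=O(\varepsilon^{3/4})$. Using (7) and (8) again,
$$\min\{\varepsilon,d_i(\theta)\}=O(\varepsilon^{3/2}/\eta)=O(c\,\varepsilon).$$
So for small $c$ there are $e_i\in A_i$ with
$$s_i(\theta)-s_i(\theta^*)=\varepsilon e_i/\nu_i+O(c\,\varepsilon)\qquad(i\le k).$$

For $i>k$, the sample of the third kind has residual
$$\varepsilon^{-1}\big(s_i(\theta)-s_i(\theta^*)\big)+J_i(\theta)-J_i(\theta^*),$$
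whose absolute value is at most $\sqrt Q$. Hence $s_i(\theta)-s_i(\theta^*)=O(\varepsilon^{7/4})$.

Finally, (6) and Taylor's theorem give
$$\sum_i\nu_i\big(s_i(\theta)-s_i(\theta^*)\big)=O(\|\theta-\theta^*\|^2)=O(\varepsilon^{3/2}).$$
Combining these estimates and dividing by $\varepsilon$, we get $\sum_i e_i=O(c)$. This sum is an integer, so it is zero for small $c$. ∎

We can now state the dichotomy.

**Theorem 9.** *Let $\mathcal C$ be a recursively enumerable class of proper architectures. If $\Delta$ and $\ell$ are both bounded on $\mathcal C$, then ReLU-NNT restricted to $\mathcal C$ is fixed-parameter tractable. Otherwise it is W[1]-hard.*

*Proof.* The first statement is Theorem 2. For the second, given a $k$-SUM instance, enumerate $\mathcal C$ until some $G$ satisfies $\max\{\Delta(G)-1,(\ell(G)-1)/2\}\ge k$. The size of $G$ and the time to find it are computable functions of $k$. Lemma 5(2) and Proposition 8 complete a parameterized reduction. ∎

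**Corollary 10.** *Assume FPT ≠ W[1]. Let $\mathcal C$ be a recursively enumerable class of proper architectures with boundedly many outputs. Then ReLU-NNT restricted to $\mathcal C$ is solvable in polynomial time if and only if the architectures in $\mathcal C$ have bounded size.*

*Proof.* For bounded size, Theorem 2 gives polynomial time. Conversely, polynomial time forces $\Delta$ and $\ell$ to be bounded by Theorem 9. Every neuron feeds an output, each output is fed by at most $\ell\Delta^\ell$ neurons, and every input node is adjacent to a neuron. So the size is bounded. ∎

Combining Lemma 5(3), Proposition 8 and Observation 3 gives our result for individual architectures.

**Theorem 11.** *Let $G$ be any proper architecture with one output, linear or ReLU, and let $k\ge1$ be the number of edges entering ReLU neurons. Then $k$-SUM on $m$ integers of bit length $\Lambda$ reduces to training $G$ on $3m+O_G(1)$ samples of bit length $O_G(\Lambda+\log m)$. Moreover, $G$ can be trained in time $g(G)|I|^{O(k)}$.*

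For fixed $G$, the reduction performs $O(m)$ arithmetic operations on numbers of this length. Lower bounds on the exponent of $k$-SUM therefore transfer to $G$ without loss.

## 7 Concluding Remarks

For proper architectures, the parameterized complexity of exact ReLU training is governed by two quantities: the in-degree and the treedepth of the graph on the neurons. With boundedly many outputs, no restriction on depth, width, out-degree or treewidth yields a tractable class of unbounded size unless FPT = W[1]. These lower bounds concern exact optimization and do not exclude efficient approximation. Three questions remain.

1. What is the classification when neurons of in-degree one are allowed? Theorem 2 still applies, but Lemma 4 does not.
2. Which of the fixed-parameter tractable classes with unboundedly many outputs can be trained in polynomial time?
3. Can the data in Lemma 7 be constructed in time polynomial in the size of $G$? This is the main obstacle to an NP-hardness analogue of Corollary 10.
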